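\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\kl}{\mathrm{kl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Policy-Oriented Binary Classification in Finite Samples: Dominating (KD-)CART with Any Number of Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent Probability Classification (LPC) seeks a split rule that targets exactly those people whose probability $\eta(x)$ of a binary event is above a threshold $c$. Wang, Jiao and Wang showed that if $\eta$ meets $c$ only once, their Maximizing Distance Final Split (MDFS) dominates CART in the population and can be estimated consistently. The estimated split, however, can fail to dominate CART with probability tending to one half. We propose Certified Final Split (CFS), which needs only a bound $K$ on the number of crossings. At every sample size, with probability at least $1-\alpha$, CFS equals or strictly dominates the CART or KD-CART policy fitted to the same data. It is consistent if $K$ overstates the number of crossings by at most one; beyond that, no rule with this guarantee can reduce the expected risk by more than $\alpha$. If $\eta$ is monotone near each crossing, the region that CFS leaves undecided is as small as possible for that particular $\eta$. This holds up to a constant factor for fixed $\alpha$, and with constant one as $\alpha\to0$.
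\end{abstract}

\section{Introduction}\label{sec:intro}

A policymaker observes a feature $X$ and a binary outcome $Y$, and wishes to target the people for whom $\eta(X)=\pr(Y=1\mid X)$ exceeds $c$. \citet{wang} named this task Latent Probability Classification (LPC). They compare policies by \emph{dominance}: a new policy dominates an old one if everyone handled correctly by the old policy is still handled correctly.

Their main result concerns Maximizing Distance Final Split (MDFS). When $\eta$ meets $c$ at a single point $s^*$, the population MDFS criterion is maximized at $s^*$, and the sample maximizer converges to $s^*$. The population MDFS split therefore strictly dominates CART, and its knowledge distillation variant KD-CART, whenever they miss $s^*$. This result requires a unique intersection. It also does not say whether the policy \emph{computed from the data} dominates CART, and often that policy does not.

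\textbf{A toy example}: Let $X\sim{\rm Unif}[0,1]$, $\eta(x)=0.3+x/2$ and $c=1/2$, so that $s^*=0.4$. In large samples CART splits near $0.5$ and targets the right node. To dominate it, we must move the split toward $0.4$ \emph{without passing} $0.4$. The sample MDFS split lands on either side of $0.4$ with probability tending to $1/2$ (Appendix~\ref{app}). So half of the time it targets people whom CART rightly left out, however large the sample is.

\textbf{Proposed method}: Certified Final Split (CFS) tests each candidate policy for whether one of its splits ought to be moved. It overrules CART only where all surviving candidates agree. Since the shape of $\eta$ is unknown, the test must look at many window lengths, which ordinarily costs a term of order $\log\log n$. Our main technical step shows that the MDFS criterion itself can locate the right window length, on the same data, without this cost.

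\textbf{Summary of contributions}: Section~\ref{sec:cfs} proves that CFS dominates any baseline with probability at least $1-\alpha$, for every $n$ and every bound $K$ on the number of crossings (Theorem~\ref{thm:safe}). It then determines how closely each crossing can be approached, with matching upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In the setting of \citet{wang}, with $\eta'(s^*)\neq0$ and $\alpha\to0$ however slowly, the CFS split satisfies
\begin{equation}\label{eq:headline}
|\hat s-s^*|=(1+o_p(1))\left(\frac{6c(1-c)\log(1/\alpha)}{n\,\eta'(s^*)^2}\right)^{1/3},
\end{equation}
and no rule with the same guarantee has a smaller constant. Section~\ref{sec:unknown} proves consistency without uniqueness, continuity or monotonicity, and shows exactly how much must be known about the number of crossings.

\section{Related literature}

\textbf{Final splits for LPC}: Besides MDFS, \citet{wang} propose a penalized split for several intersections. Its guarantee concerns the population criterion and a sufficiently small, unspecified penalty weight. \citet{li} give a further population comparison of MDFS and CART. Neither paper gives finite-sample dominance or a rate.

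\textbf{Estimating a split}: Cube-root rates for split points are classical \citep{kim,banerjee}, and excess risk under margin conditions is well understood \citep{massart,hanneke}. These results bound the size of the error. Dominance also requires control of its direction.

\textbf{Subgroup selection}: The closest earlier work is \citet{muller}, which builds on \citet{reeve}. Their procedure selects a set on which the regression function reaches the threshold, with finite-sample confidence. In one dimension it is valid for a single crossing of known direction, and so it could already be used to dominate CART in that case. Its power bound contains $\log(\log n/\alpha)$ and is minimax optimal up to logarithmic factors. The isotonic bands of \citet{dimitriadis} could serve the same purpose, with a $\log n$ factor. We allow several crossings of unknown directions, and we obtain the optimal constant at each individual $\eta$. On the other hand, \citet{muller} cover several features and non-binary outcomes, which we do not. We borrow from them the idea of reading the responses inward from a proposed boundary.

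\textbf{Multiscale inference}: Inverting a scan test over functions of bounded complexity, and choosing the least complexity that fits, are ideas of \citet{davies} and \citet{frick}. Penalties that depend on the window length come from \citet{dumbgen}. To our knowledge, centering such a penalty at a length chosen by the same data, as in Lemma~\ref{lem:end}, is new.

\section{Preliminaries: LPC in finite samples}\label{sec:prelim}

We observe i.i.d.\ pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $X_i\in[0,1]$ and $Y_i\mid X_i\sim{\rm Bernoulli}(\eta(X_i))$. The function $\eta$ is measurable, and $c\in(0,1)$ is fixed. The distribution function of $X$ is unknown, continuous and strictly increasing. CFS uses the feature only through its ordering, so we analyze it on the quantile scale, where $X\sim{\rm Unif}[0,1]$ and lengths are population shares. We write $\kl(p,c)$ for the Kullback--Leibler divergence of ${\rm Bernoulli}(p)$ from ${\rm Bernoulli}(c)$.

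\subsection{Dominance and safety}

A \emph{policy} is a measurable map $a:[0,1]\to\{0,1\}$, where $1$ means ``target''. The ideal policy is $a^*=\one\{\eta>c\}$, and the risk of $a$ is $R(a)=\pr(a(X)\neq a^*(X))$.

\begin{definition}[Dominance]
A policy $a$ \textbf{dominates} $a_0$ if $\{a\neq a^*\}\subseteq\{a_0\neq a^*\}$. It \textbf{strictly dominates} $a_0$ if, in addition, $R(a)<R(a_0)$.
\end{definition}

For policies induced by splits, strict dominance is Definition 3.1 of \citet{wang}; we use the numbering of their arXiv text.

The number of \emph{switches} of $a$ is the largest $k$ for which there are $x_0<\dots<x_k$ with $a(x_{i-1})\neq a(x_i)$ for all $i$. We say that $a$ has \emph{switch points} $0<s_1<\dots<s_k<1$ if it is constant, with alternating values, on $[0,s_1),(s_1,s_2),\dots,(s_k,1]$.

\begin{assumption}[At most $K$ crossings]\label{ass:K}
The ideal policy $a^*$ has at most $K$ switches.
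\end{assumption}

A \emph{rule} is a policy that depends measurably on the data, and possibly on independent randomization. The \emph{baseline} $\hat a_0$ is any rule, for example CART or KD-CART.

\begin{definition}[Safety]
Let $\alpha\in(0,1)$. A rule $\hat a$ is \textbf{$\alpha$-safe} for $\hat a_0$ if $\pr(\hat a\text{ dominates }\hat a_0)\ge1-\alpha$ for every $\eta$ satisfying Assumption~\ref{ass:K}. It \textbf{corrects} the baseline at $x$ if $\hat a(x)=a^*(x)\neq\hat a_0(x)$.
\end{definition}

\subsection{What is known about MDFS}\label{sec:mdfs}

MDFS maximizes $s|\mu_L(s)-c|+(1-s)|\mu_R(s)-c|$, where $\mu_L$ and $\mu_R$ are the node means. Theorems 4.2 and 4.3 of \citet{wang} give identification and consistency under the \emph{unique intersection assumption}: $X$ is uniform, $\eta$ is continuous and equals $c$ at exactly one point $s^*\in(0,1)$, and $\eta$ is strictly monotone and differentiable near $s^*$.

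Their implementation weights the nodes by their sample shares. This amounts to maximizing the score
\begin{equation}\label{eq:score}
\sum_{i=1}^n(2a(X_i)-1)(Y_i-c)
\end{equation}
over one-split policies $a$.

\section{CFS}\label{sec:cfs}

\subsection{Construction and safety of CFS}

Put $\kappa=\log(2n^2/\alpha)$ and $\ell=\log(4(K+1)/\alpha)$, and sort the sample by $X$. The \emph{leaves} of a policy are the maximal runs of consecutive observations that receive the same decision. We describe two tests for an untargeted leaf. For a targeted leaf, replace $Y$ by $1-Y$ and $c$ by $1-c$.

\textbf{Scan test}: The leaf fails if, for some $k$, it contains $k$ consecutive observations with $\sum(Y_i-c)>\sqrt{k\kappa/2}$.

\textbf{End test}: Read the responses inward from one end of the leaf as $y_1,\dots,y_N$, and let
\[
M=\max_{0\le k\le N}\sum_{i=1}^k(y_i-c).
\]
Thus $2M$ is the most that the MDFS score \eqref{eq:score} can gain if the split at this end moves into the leaf. For $w\in\{1,2,4,\dots\}$, cut the sequence into blocks of length $w$, and let $G_b$ be the sum of $y_i-c$ over block $b$. Call $(w,J)$ \emph{eligible} if $1\le J\le N/w$ and $G_1,\dots,G_J\ge\sqrt w$. Its evidence is
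\[
T=\sum_{b=1}^J w\,\kl(c+G_b/w,\,c).
\]
The leaf fails if some eligible pair satisfies
\begin{equation}\label{eq:test}
T\ \ge\ \ell+\log\log\frac{eM}{\sqrt w}+(2J+6)\log(T+1).
\end{equation}
Eligibility implies $M\ge\sqrt w$, so the middle term is nonnegative. It is small when $w$ is near $M^2$. The length $N$ does not appear in \eqref{eq:test}, although about $\log_2N$ block lengths are tried.

\begin{lemma}\label{lem:end}
Let $y_1,\dots,y_N$ be independent Bernoulli variables with means at most $c$. For every $N$ and every $\ell>0$, the probability that some eligible pair satisfies \eqref{eq:test} is at most $e^{-\ell}$.
\end{lemma}

The proof bounds the chance of a false rejection at length $w$, up to a summable remainder, by $e^{-\ell}$ times the chance that $M^2$ is comparable to $w$. These chances have a bounded sum over $w$, whatever the law of $M$. All proofs are in Appendix~\ref{app}.

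A policy is \emph{accepted} if it has at most $K$ switches and each of its leaves passes the scan test and both end tests. A point $x$ is \emph{certified} if accepted policies exist and all take the same decision at $x$. The \textbf{CFS policy} $\hat a$ takes that decision at certified points and follows the baseline elsewhere. There are only $O(n^2)$ possible leaves, so dynamic programming finds the certified set in polynomial time.

\begin{theorem}[Finite-sample dominance]\label{thm:safe}
Under Assumption~\ref{ass:K}, for every $n$, the policy $a^*$ is accepted with probability at least $1-\alpha$. On this event, take any policy $a_0$ and replace its decisions by the certified ones on any measurable set of certified points. The result dominates $a_0$, and does so strictly unless it equals $a_0$ almost everywhere. In particular, CFS is $\alpha$-safe for every baseline.
\end{theorem}

\subsection{Accuracy and optimality of CFS}

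Returning the baseline unchanged is also safe. We now show that CFS corrects essentially everything that a safe rule can correct.

\begin{assumption}[Local monotonicity]\label{ass:mono}
The policy $a^*$ has switch points $s_1,\dots,s_K$, with $K\ge1$. For some $\rho,\Delta>0$, the intervals $[s_j-2\rho,s_j+2\rho]$ are disjoint subsets of $[0,1]$, $\eta$ is monotone on each of them, and $|\eta(s_j\pm\rho)-c|\ge\Delta$.
\end{assumption}

For $0<t\le2n\rho\Delta^2$, define the \emph{information radii} $h_j^\pm(t)\in(0,2\rho]$ and the \emph{asymmetries} $\zeta_j^\pm(t)$ by
\[
n\int_0^{h_j^\pm(t)}\kl(\eta(s_j\pm x),c)\,dx=t,
\qquad
\zeta_j^\pm(t)=\log\log\left(e+\frac{h_j^\mp(t)}{h_j^\pm(t)}\right).
\]
Thus $h_j^+(t)$ is the distance to the right of $s_j$ over which the sample carries information $t$ against $\eta=c$. Pinsker's inequality shows that the radii exist. The integral is convex in its upper limit, so they are unique and
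\begin{equation}\label{eq:concave}
h_j^\pm(\gamma t)\ge\gamma\,h_j^\pm(t)\qquad\text{for }0<\gamma\le1 .
\end{equation}

\begin{theorem}[Accuracy]\label{thm:upper}
For every $\epsilon\in(0,1)$ there is $C=C(\epsilon,c)$ such that the following holds. Suppose Assumption~\ref{ass:mono} holds, $\delta\in(0,1)$, and
\[
n\rho^2\Delta^2\ge C\log\frac{2n}{\alpha\delta},\qquad C\log\frac{2K}{\delta}\le t\le2n\rho\Delta^2 .
\]
Then, with probability at least $1-\alpha-\delta$, the policy $a^*$ is accepted and every point outside $\bigcup_j[s_j-r_j^-,s_j+r_j^+]$ is certified, where
\begin{equation}\label{eq:radius}
r_j^\pm=(1+\epsilon)\,h_j^\pm(t)\max\left\{1,\frac{\ell+\zeta_j^\pm(t)}{t}\right\}.
\end{equation}
If also $t\ge\ell$, then on this event, for every baseline,
\begin{equation}\label{eq:risk}
R(\hat a)\le\sum_{j=1}^K(r_j^-+r_j^+)\le(1+\epsilon)\Big(1+\frac1t\Big)\sum_{j=1}^K\big(h_j^-(t)+h_j^+(t)\big).
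\end{equation}
\end{theorem}

In words, CFS needs information $\log(1/\alpha)+\zeta$ on each side of a crossing. The next theorem shows that both terms are necessary. Part (i) holds at every individual $\eta$, even for a safe rule designed with that $\eta$ in mind.

\begin{theorem}[Optimality]\label{thm:lower}
Let $K\ge1$, let $\tilde a$ be any rule that is $\alpha$-safe for a baseline $\hat a_0$, and let $\epsilon\in(0,1)$. The following hold with a constant $C_c$ depending only on $c$.
\begin{enumerate}
\item[(i)] Suppose Assumption~\ref{ass:mono} holds and $0<t\le2n\rho\Delta^2$. Let $I$ be $(s_j,s_j+h_j^+(t))$ or $(s_j-h_j^-(t),s_j)$. Then $\tilde a$ corrects the baseline at some point of $I$ with probability at most
\[
\min\left\{\alpha+\sqrt{t/2},\ \ \alpha e^{(1+\epsilon)t}+\frac{C_c}{\epsilon^2t}\right\}.
\]
\item[(ii)] Let $t\ge2$ and let $m\ge1$ be an integer. For all large $n$ there is a nondecreasing $\eta$ with the following properties. It satisfies Assumption~\ref{ass:mono} with one switch point, $\rho=1/8$ and $\Delta=\min(c,1-c)$. It has $\zeta_1^+(t)\le\log m+\log(6\log t)$, and $h_1^+$ is linear on $(0,t]$. Finally, $\tilde a$ corrects the baseline at some point of $(s_1,s_1+h_1^+(t))$ with probability at most
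\[
\sqrt{\alpha+\frac{\alpha e^{(1+\epsilon)t}}{m}}+\frac{C_c}{\epsilon^2t}+\frac1{\sqrt t}.
\]
\end{enumerate}
\end{theorem}

The two theorems match in three ways, for fixed $K$.
\begin{itemize}
\item Fix $\alpha<1/2$ and $\delta$. Part (i) with $t=1/8$, together with \eqref{eq:concave}, shows that the total length in \eqref{eq:risk} is optimal up to a factor that depends on neither $n$ nor $\eta$.
\item Let $\alpha\to0$. Take $t=\ell$ in \eqref{eq:risk} and $t=(1-\epsilon)\log(1/\alpha)$ in part (i). The probability in part (i) tends to zero, so by \eqref{eq:concave} that factor tends to one.
\item Let $\alpha\to0$, and take $t=(1-\epsilon)\log(m/\alpha)$ in part (ii). The probability again tends to zero. With $m=\lceil1/\alpha\rceil$, this shows that the coefficient of $\zeta_j^\pm$ in \eqref{eq:radius} cannot be lowered.
\end{itemize}

\begin{corollary}[Unique intersection]\label{cor:unique}
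Suppose the unique intersection assumption holds with $\eta'(s^*)\neq0$. Let $K=1$, and let $\alpha=\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$. Suppose that, with probability tending to one, the baseline is constant or monotone in the direction of $a^*$, and has risk at least a fixed positive number. Then, with probability tending to one, CFS is a one-split policy that strictly dominates the baseline. Its split $\hat s$ satisfies \eqref{eq:headline}, and every $\alpha_n$-safe rule has risk at least $(1-o_p(1))|\hat s-s^*|$.
\end{corollary}

\subsection{Plausibility of Assumptions \ref{ass:K} and \ref{ass:mono}}

The unique intersection assumption implies both assumptions with $K=1$. Assumption~\ref{ass:K} holds with $K=2$ for every U-shaped or unimodal $\eta$, as when both low and high values of a clinical measurement are dangerous. Assumption~\ref{ass:mono} permits jumps, flat stretches, and different behavior on the two sides of a crossing. It is used only to measure accuracy. CFS does not use $\rho$, $\Delta$ or the radii, and it stays safe when Assumption~\ref{ass:mono} fails.

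\subsection{Policy significance of CFS}

\textbf{Keeping one split}: With several crossings, the CFS policy may have more splits than the baseline. A policymaker who is allowed only one can slide the baseline's split across the adjacent interval on which the baseline is certified to be wrong. Theorem~\ref{thm:safe} covers this partial correction.

For example, take $\eta(x)=(1+\sin2\pi x)/3$ and $c=1/2$. This is the opening example of \citet{wang}, and its two intersections put it outside their MDFS theorems. With $K=2$ and $\alpha_n$ as in Corollary~\ref{cor:unique}, the split slides from about $1/2$ toward the best split $5/12$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it stops short by $(1+o_p(1))\{9\log(1/\alpha_n)/(2\pi^2n)\}^{1/3}$.

\textbf{Many nodes}: Suppose the upper levels of a tree and the final splitting features are chosen on a separate sample. Divide $\alpha$ equally among the final nodes and apply CFS in each. Theorem~\ref{thm:safe} then holds in all nodes at once, with $\eta$ read as the probability given the node and its selected feature.

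\section{CFS with an unknown number of crossings}\label{sec:unknown}

Let $\hat K$ be the smallest number of switches of a policy whose leaves all pass the scan test.

\begin{theorem}\label{thm:unknown}
Suppose $a^*$ has switch points $s_1,\dots,s_{K_0}$ for some finite $K_0\ge1$.
\begin{enumerate}
\item[(i)] Suppose $\pr(\eta(X)=c)=0$, $\alpha_n\to0$ and $\log(1/\alpha_n)=o(n)$. Run CFS with $K$ equal to $K_0$, $K_0+1$ or $\hat K$. Then $R(\hat a)\overset{p}{\to}0$, and CFS dominates the baseline with probability tending to one. If the risk of the baseline is bounded away from zero in probability, the dominance is strict with probability tending to one.
\item[(ii)] Theorem~\ref{thm:upper} remains true if CFS is run with $\hat K$ in place of the true number of switches.
\item[(iii)] If $K\ge K_0+2$, then for every $n$, every $\alpha$-safe rule $\tilde a$ satisfies $\ep[R(\hat a_0)-R(\tilde a)]\le\alpha$.
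\end{enumerate}
\end{theorem}

So finite-sample safety is compatible with consistent correction of a faulty baseline exactly when $K$ overstates the truth by at most one. Using $\hat K$ requires no prior bound. Its guarantee then starts at a sample size that depends on $\eta$, and part (iii) shows that this is unavoidable.

\section{Further literature and conclusion}

\textbf{Local optimality}: \citet{cai} construct confidence intervals for the value of a monotone function that are optimal, up to constants, at each function. Our benchmark follows that viewpoint. \citet{verzelen} obtain optimal localization rates for change points of piecewise constant means. \citet{armstrong} shows that adaptive one-sided testing at a point costs a $\log\log n$ factor. Theorem~\ref{thm:lower}(ii) uses the same device of mixing over many scales, while Theorem~\ref{thm:upper} shows that in LPC only the asymmetry of a crossing has to be paid for. The argument for Theorem~\ref{thm:unknown}(iii) is of the kind used by \citet{donoho}.

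\textbf{Conclusion}: Dominance over CART and KD-CART can be guaranteed for the policy that is actually deployed, with several intersections, and at the smallest possible distance from each one. The analysis concerns one feature at a time. The lower-order terms in \eqref{eq:test} are conservative, since a rejection needs $T>26$, and we make no claim about performance in small samples.

\appendix
\section{Mathematical appendix}\label{app}

Write $\sigma^2=c(1-c)$. Besides the inequalities of Hoeffding and Pinsker, we use three standard facts.
\begin{enumerate}
\item[(F1)] For $p\in[0,1]$, $2(p-c)^2\le\kl(p,c)\le(p-c)^2/\sigma^2$. The ratio $\kl(p,c)/(p-c)^2$ extends continuously to $[0,1]$, with value $1/(2\sigma^2)$ at $p=c$.
\item[(F2)] Let $S$ be a sum of independent $[0,1]$-valued variables, $\mu=\ep S$ and $0<\epsilon\le1$. Each of the events $S\ge(1+\epsilon)\mu$ and $S\le(1-\epsilon)\mu$ has probability at most $e^{-\epsilon^2\mu/3}$.
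\item[(F3)] Let $B_k$ be the partial sums of independent centered Bernoulli variables. For $\lambda,z>0$, $\pr(\exists k:B_k\ge\lambda k+z/(8\lambda))\le e^{-z}$. This is Ville's inequality for the supermartingale $\exp(8\lambda B_k-8\lambda^2k)$.
\end{enumerate}

\noindent{\bf Proof for Lemma~\ref{lem:end}}
\begin{proof}
\textbf{Step 1: a change of measure.} Let $p_i=\ep y_i\le c$. For a fixed $q\in[c,1)^N$, put
\[
L_q=\prod_{i=1}^N\Big(\frac{q_i}{c}\Big)^{y_i}\Big(\frac{1-q_i}{1-c}\Big)^{1-y_i},\qquad d=\sum_{i=1}^N(q_i-c).
\]
We claim that if $d>0$, then for all $\gamma,U>0$,
\begin{equation}\label{eq:tilt}
\ep\big[L_q\one\{(1+2\gamma)d\le M<U\}\big]\le\pr(\gamma d\le M<U)+\min\Big\{1,\frac1{\gamma^2d}\Big\}.
\end{equation}
Let $\tilde p_i=p_iq_i/c$, so that $0\le\tilde p_i-p_i\le q_i-c$. The quantity $\tilde p_i+(1-p_i)(1-q_i)/(1-c)$ is nondecreasing in $p_i$ and equals $1$ at $p_i=c$. Hence $(1-p_i)(1-q_i)/(1-c)\le1-\tilde p_i$. Comparing outcome by outcome, the left side of \eqref{eq:tilt} is at most $\pr((1+2\gamma)d\le\tilde M<U)$, where $\tilde M$ is computed from independent $\tilde y_i\sim{\rm Bernoulli}(\tilde p_i)$.

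Couple the sequences, independently over $i$, so that $\tilde y_i\ge y_i$, and let $D=\sum_i(\tilde y_i-y_i)$. Then $M\le\tilde M\le M+D$. The mean and variance of $D$ are at most $d$, so $\pr(D>(1+\gamma)d)\le1/(\gamma^2d)$. If $D\le(1+\gamma)d$ and $(1+2\gamma)d\le\tilde M<U$, then $\gamma d\le M<U$. This proves \eqref{eq:tilt}.

\textbf{Step 2: rounding.} Suppose an eligible pair $(w,J)$ satisfies \eqref{eq:test}. By (F1), $T\ge2\sum_{b\le J}G_b^2/w\ge2J$. Together with $T\ge8\log(T+1)$, this gives $T>10$. Define
\[
m=\lceil T\rceil,\qquad u=1+\Big\lfloor\log\log\frac{eM}{\sqrt w}\Big\rfloor,\qquad
i_b=\Big\lfloor\frac{(m-1)G_b}{\sqrt w}\Big\rfloor,\qquad g_b=\frac{i_b\sqrt w}{m}.
\]
Then $m\ge10$, $J\le m$, $1\le u\le m$ and $m-1\le i_b\le m^2$. Since $G_b\ge\sqrt w$,
\[
(1-2/m)G_b\le g_b\le(1-1/m)G_b .
\]
Let $q$ equal $c+g_b/w$ on block $b\le J$, and $c$ elsewhere. Then $q\in[c,1)^N$ and $d=\sum_bg_b\ge\sqrt w/2$. Moreover $M\ge\sum_bG_b\ge(1+1/m)d$.

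The contribution of block $b$ to $\log L_q$ is a concave function of $g_b$. It equals $0$ at $0$ and $w\,\kl(c+G_b/w,c)$ at $G_b$. Hence $\log L_q\ge(1-2/m)T\ge T-2$. By \eqref{eq:test}, the following event occurs:
\begin{equation}\label{eq:event}
L_q\ge e^{\ell+u-3}m^{2J+6}\quad\text{and}\quad(1+1/m)d\le M<\sqrt w\exp(e^u).
\end{equation}

\textbf{Step 3: summation.} Now treat $(w,J,m,u,i_1,\dots,i_J)$ as fixed indices in the ranges just found, so that $q$ is deterministic. Apply Markov's inequality and \eqref{eq:tilt} with $\gamma=1/(2m)$. The probability of \eqref{eq:event} is at most
\[
e^{3-\ell-u}m^{-2J-6}\left[\pr\Big(\frac{\sqrt w}{4m}\le M<\sqrt w\exp(e^u)\Big)+\min\Big\{1,\frac{8m^2}{\sqrt w}\Big\}\right].
\]
Sum the bracket over $w\in\{1,2,4,\dots\}$. Any value of $M$ satisfies the two inequalities for at most $5+2\log_2m+3e^u$ values of $w$. The minima sum to at most $11+4\log_2m$. Since $m\ge10$ and $u\ge1$, the total is at most $2me^u$.

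There are at most $m^{2J}$ vectors $(i_b)$, and at most $m$ values of each of $J$ and $u$. The probability of rejection is therefore at most
\[
2e^{3-\ell}\sum_{m\ge10}m^{-3}\le\frac{2e^3}{162}\,e^{-\ell}<e^{-\ell}.\qedhere
\]
\end{proof}

\noindent{\bf Proof for Theorem~\ref{thm:safe}}
\begin{proof}
Condition on $X_1,\dots,X_n$. The leaves of $a^*$ are then fixed, and there are at most $K+1$ of them. The means are at most $c$ in untargeted leaves and at least $c$ in targeted ones. The scan tests examine at most $n^2$ runs, and by Hoeffding's inequality each causes a failure with probability at most $e^{-\kappa}$. By Lemma~\ref{lem:end}, $a^*$ is rejected with probability at most $n^2e^{-\kappa}+2(K+1)e^{-\ell}=\alpha$.

If $a^*$ is accepted, every certified decision equals $a^*$. Each change made to $a_0$ then removes a point from its error set.
\end{proof}

Call an interval $I$ \emph{visible} if $a^*$ is constant on it and
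\[
\sum_{i:X_i\in I}(2a^*(X_i)-1)(Y_i-c)>\sqrt{n\kappa/2}.
\]

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] A policy whose leaves pass the scan test agrees with $a^*$ at some observation in each visible interval.
\item[(b)] Let $a^*$ have switch points $s_1,\dots,s_k$. Suppose $a$ agrees with $a^*$ at points $x_1^-<x_1^+<\dots<x_k^-<x_k^+$, where $x_j^-<s_j<x_j^+$. Then $a$ has at least $k$ switches. If it has exactly $k$, then $a=a^*$ outside $\bigcup_j(x_j^-,x_j^+)$.
\item[(c)] In (b), suppose $a$ has at most $k+1$ switches and also agrees with $a^*$ at points $x_0^+<x_1^-$ and $x_{k+1}^->x_k^+$. Then $a=a^*$ on $[x_j^+,x_{j+1}^-]$ for $0\le j\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
If (a) failed, the observations in the interval would lie in one leaf with the wrong decision, and that leaf would fail the scan test. In (b) and (c), each pair $x_j^-,x_j^+$ accounts for one switch. A disagreement outside the intervals $(x_j^-,x_j^+)$ adds at least one more. A disagreement between $x_j^+$ and $x_{j+1}^-$ adds at least two.
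\end{proof}

\noindent{\bf Proof for Theorem~\ref{thm:upper}}
\begin{proof}
\textbf{Outline}: The scan test forces every accepted policy to switch near each $s_j$. We then show that a switch placed too far from $s_j$ fails the end test.

It suffices to take $\epsilon\le1/10$ and to prove \eqref{eq:radius} with $1+\epsilon$ replaced by a factor that depends only on $(\epsilon,c)$ and tends to $1$ as $\epsilon\to0$. Put $z=\log(32K/\delta)$. By enlarging $C$, we may make $t/z$ exceed any constant depending on $(\epsilon,c)$. The constants $C_1,C_2$ below depend only on $(\epsilon,c)$.

\textbf{Step 1: reduction to one side of one crossing.} On each of the $2K$ \emph{anchor} intervals $[s_j-2\rho,s_j-\rho]$ and $[s_j+\rho,s_j+2\rho]$, the sum defining visibility has mean at least $n\rho\Delta$. By Hoeffding's inequality, it is at least $n\rho\Delta/2$ except with probability $\exp(-n\rho^2\Delta^2/2)$. For large $C$ we have $n\rho\Delta/2>\sqrt{n\kappa/2}$ and $K\le1/(4\rho)\le n$. So all anchors are visible with probability at least $1-\delta/2$.

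We prove the following claim for each $j$ and each side of $s_j$. Outside an event of probability $8e^{-z}$, if the anchors are visible, then every accepted policy agrees with $a^*$ at an observation on that side within distance $\min(r_j^\pm,2\rho)$ of $s_j$. Since $16Ke^{-z}=\delta/2$, the first assertion then follows from Theorem~\ref{thm:safe} and Lemma~\ref{lem:count}(b). Inequality \eqref{eq:risk} follows in turn, because $\log\log(e+y)\le y$ gives $h_j^\pm\zeta_j^\pm\le h_j^\mp$.

By the symmetries $x\mapsto1-x$ and $(Y,c)\mapsto(1-Y,1-c)$, we may consider the right side of a point $s=s_j$ where $a^*$ changes from $0$ to $1$. We use only that $\eta$ is nondecreasing on $[s-2\rho,s+2\rho]$, at most $c$ on the left half, and at least $c$ on the right half. Write $h^\pm=h_j^\pm(t)$, $\zeta=\zeta_j^+(t)$ and $\phi(\theta)=\kl(c+\theta,c)$. Define
\[
\omega=\inf_{0<\theta\le1-c}\frac{\phi((1-\epsilon)\theta)}{\phi(\theta)},\qquad
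A=\frac{\max\{1,(\ell+\zeta)/t\}}{\omega(1-3\epsilon)(1-\epsilon)},\qquad
r=\frac{1+\epsilon}{1-\epsilon}Ah^+ .
\]
By (F1) and uniform continuity, $\omega\in(0,1]$ and $\omega\to1$ as $\epsilon\to0$. So it is enough to prove the claim with radius $r$. If $r\ge2\rho$, the claim follows from Lemma~\ref{lem:count}(a). Assume therefore that $r<2\rho$.

\textbf{Step 2: the good event.} Number the observations in $(s,s+2\rho]$ from left to right, and put $\theta_i=\eta(X_i)-c$. These numbers are nonnegative and nondecreasing. Let $k_0$, $k_r$ and $k_-$ count the observations in $(s,s+h^+]$, $(s,s+r]$ and $[s-h^-,s)$. By (F1), $\kl(\cdot,c)\le1/\sigma^2$, and so $nh^\pm\ge\sigma^2t$. By (F2), except with probability $5e^{-z}$,
\begin{equation}\label{eq:design}
\begin{gathered}
nh^+/2\le k_0\le(1+\epsilon)nh^+,\qquad k_r\ge(1-\epsilon)nr,\qquad k_-\le2nh^-,\\
\sum_{i\le k_0}\phi(\theta_i)\ge(1-\epsilon)t .
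\end{gathered}
\end{equation}
In particular $k_r\ge Ak_0$. Condition on features satisfying \eqref{eq:design}.

Let $B_k=\sum_{i\le k}(Y_i-c-\theta_i)$. Apply (F3) to $B$ and $-B$ with $\lambda=\sqrt{z/(8k_0)}$. Except with probability $2e^{-z}$, we have $|B_i|\le\lambda(i+k_0)$ for all $i$. Hence
\begin{equation}\label{eq:noise}
|B_i-B_{i'}|\le k\sqrt{2z/k_0}\qquad\text{whenever }k\ge k_0\text{ and }0\le i,i'\le k .
\end{equation}

Next read the observations in $[s-2\rho,s)$ from right to left. Let $V\ge0$ be the largest partial sum of their values $Y-c$, including the empty sum. Put $\lambda'=\sigma\sqrt{z/(nh^-)}$. By (F1) and monotonicity,
\[
z\le t\le nh^-(c-\eta(s-h^-))^2/\sigma^2 .
\]
So every term has mean at most $0$, and every term after the first $k_-$ has mean at most $-\lambda'$. By (F3), except with probability $e^{-z}$,
\begin{equation}\label{eq:V}
V\le\lambda'k_-+\frac{z}{8\lambda'}\le C_1\sqrt{znh^-}.
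\end{equation}

The rest of the proof is deterministic. Suppose that an accepted policy targets no observation in $(s,s+r]$. By Lemma~\ref{lem:count}(a), it targets some observation in $(s,s+2\rho]$. It therefore has an untargeted leaf that contains observations $1,\dots,k$ and ends on the right at $k$, where $k\ge k_r\ge Ak_0$. We show that this leaf fails its right end test.

\textbf{Step 3: the evidence is large.} Let $w$ be the power of two in $(\epsilon k/2,\epsilon k]$. It exists because $\epsilon k\ge\epsilon\sigma^2t/2\ge1$. Reading from $k$ down to $1$, there are at most $2/\epsilon$ complete blocks. Let $\bar\theta_1\ge\bar\theta_2\ge\cdots$ be the averages of $\theta_i$ over these blocks, and put $\nu=(2/\epsilon)\sqrt{2z/k_0}$. Then $\nu\ge1/\sqrt w$, and \eqref{eq:noise} gives $|G_b/w-\bar\theta_b|\le\nu$. Let $J$ be the number of these blocks with $\bar\theta_b\ge\nu/\epsilon$. For $b\le J$,
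\begin{equation}\label{eq:blocks}
G_b/w\ge(1-\epsilon)\bar\theta_b\ge\nu\ge1/\sqrt w .
\end{equation}

By monotonicity, $w\phi(\bar\theta_b)$ is at least the sum of $\phi(\theta_i)$ over the part of block $b+1$ that lies in $\{1,\dots,k\}$. By (F1), the complete blocks with $b>J$ contribute at most $k\nu^2/(\epsilon^2\sigma^2)$ to $\sum_bw\phi(\bar\theta_b)$. Also $k-w\ge(1-\epsilon)k\ge k_0$, and the running averages of $\phi(\theta_i)$ are nondecreasing. Therefore
\[
\sum_{b\le J}w\phi(\bar\theta_b)\ \ge\ \sum_{i\le k-w}\phi(\theta_i)-\frac{k\nu^2}{\epsilon^2\sigma^2}
\ \ge\ \frac{k}{k_0}\Big[(1-\epsilon)^2t-\frac{8z}{\epsilon^4\sigma^2}\Big]\ \ge\ A(1-3\epsilon)t .
\]
In particular $J\ge1$. By \eqref{eq:blocks}, the pair $(w,J)$ is eligible and $T\ge\omega A(1-3\epsilon)t$. That is,
\begin{equation}\label{eq:T}
(1-\epsilon)T\ge\max\{t,\ell+\zeta\}.
\end{equation}

\textbf{Step 4: the penalty is small.} Consider the partial sums that define $M$. By \eqref{eq:noise}, \eqref{eq:blocks} and $T\ge2G_1^2/w$, a sum that stays within $\{1,\dots,k\}$ is at most
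\[
k\bar\theta_1+k\nu\le3kG_1/w\le(6/\epsilon)\sqrt{wT}.
\]
Continuing into $[s-2\rho,s)$ adds at most $V$.

A sum that goes beyond $s-2\rho$ adds three parts. The part in $(s-\rho,s)$ is at most $V$. The part in the visible anchor $[s-2\rho,s-\rho]$ is below $-\sqrt{n\kappa/2}$. The remaining part is at most $\sqrt{n\kappa/2}$, because the leaf passed the scan test. In all cases, $M\le(6/\epsilon)\sqrt{wT}+V$.

Now use \eqref{eq:V}, $w\ge\epsilon nh^+/4$ and $z\le T$. They give $eM/\sqrt w\le C_2T(e+h^-/h^+)$ for some $C_2\ge1$. Since $\zeta\ge0$,
\[
\log\log\frac{eM}{\sqrt w}\le\log\big(e^\zeta+\log(C_2T)\big)\le\zeta+\log(C_2T).
\]
The right side of \eqref{eq:test} is thus at most
\[
\ell+\zeta+\log(C_2T)+(4/\epsilon+6)\log(T+1).
\]
By \eqref{eq:T}, $\ell+\zeta\le(1-\epsilon)T$. The other two terms sum to at most $\epsilon T$ when $C$ is large, because $T\ge t\ge C\log2$. So the leaf fails the end test. This contradiction proves the claim.
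\end{proof}

\noindent{\bf Proof for Theorem~\ref{thm:lower}}
\begin{proof}
Under ${\rm Bernoulli}(p)$, the log likelihood ratio against ${\rm Bernoulli}(c)$ has second moment at most $C_c\,\kl(p,c)$. Indeed, the quotient is continuous on $[0,1]\setminus\{c\}$ and tends to $2$ at $c$. Let $P$ be a law of the sample, and let $P_0$ be obtained by setting $\eta=c$ on an interval. Put $L=dP/dP_0$, and suppose $\ep_P\log L\le t$. Then ${\rm Var}_P(\log L)\le C_ct$, and Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
P\big(L>e^{(1+\epsilon)t}\big)\le C_c/(\epsilon^2t).
\end{equation}

\textbf{(i)} Let $P$ be the true law, and let $E$ be the event that $\tilde a$ corrects the baseline somewhere in $I$. For small $\xi>0$, replace $\eta$ on $I\cup\{s_j\}$ by $c-\xi$ or $c+\xi$, choosing the sign that reverses the ideal decision on $I$. This moves one switch and adds none. Under the new law, $E$ implies that $\tilde a$ does not dominate the baseline, so $E$ has probability at most $\alpha$. Letting $\xi\to0$ gives $P_0(E)\le\alpha$, where $P_0$ has $\eta=c$ on $I$.

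By the definition of the radii, $\ep_P\log L=t$. Pinsker's inequality gives the first bound. The second follows from \eqref{eq:cheb} and
\[
P(E)\le e^{(1+\epsilon)t}P_0(E)+P\big(L>e^{(1+\epsilon)t}\big).
\]

\textbf{(ii)} Let $\eta_0$ equal $0$ on $[0,7/16)$, $c$ on $[7/16,1/2]$ and $1$ on $(1/2,1]$, and let $P_0$ be the corresponding law. Let $E$ be the event that $\tilde a(x)=1$ and $\hat a_0(x)=0$ for some $x\le1/2$. Safety gives $P_0(E)\le\alpha$.

Put $d_i=t^{-2i}/32$. For large $n$ and each $i\le m$, there is $\theta_i\in(0,1-c)$ with $nd_i\,\kl(c+\theta_i,c)=t$. Let $P_i$ be the law obtained by raising $\eta_0$ to $c+\theta_i$ on $(1/2-d_i,1/2]$. This function is nondecreasing. It satisfies Assumption~\ref{ass:mono} with $s_1=1/2-d_i$ and the stated $\rho$ and $\Delta$. Its radius $h_1^+$ is linear on $(0,t]$, with $h_1^+(t)=d_i$, and $h_1^-(t)\le1/4$. Since $e+8t^{2m}\le t^{6m}$, the bound on $\zeta_1^+(t)$ holds. Under $P_i$, a correction in $(s_1,1/2)$ implies $E$. So it suffices to bound the average of $P_i(E)$ over $i\le m$.

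Let $P_i'$ raise $\eta_0$ to $c+\theta_i$ only on $(1/2-d_i,1/2-d_{i+1}]$. The divergence of $P_i$ from $P_i'$ is $1/t$, so Pinsker's inequality gives $P_i(E)\le P_i'(E)+1/\sqrt t$. Let $L_i=dP_i'/dP_0$. These ratios involve disjoint intervals. Under $P_0$, given the features, they are therefore independent with mean one. It follows that
\[
W=\frac1m\sum_{i=1}^mL_i\one\{L_i\le e^{(1+\epsilon)t}\}
\qquad\text{satisfies}\qquad
\ep_{P_0}W^2\le1+\frac{e^{(1+\epsilon)t}}{m}.
\]
By \eqref{eq:cheb} and the Cauchy--Schwarz inequality,
\[
\frac1m\sum_{i=1}^mP_i'(E)\le\ep_{P_0}[W\one_E]+\frac{C_c}{\epsilon^2t}
\le\sqrt{\alpha+\frac{\alpha e^{(1+\epsilon)t}}{m}}+\frac{C_c}{\epsilon^2t}.\qedhere
\]
\end{proof}

\noindent{\bf Proof for Corollary~\ref{cor:unique}}
\begin{proof}
Assumption~\ref{ass:mono} holds with fixed $\rho$ and $\Delta$. By (F1), $\kl(\eta(s^*+x),c)\sim\eta'(s^*)^2x^2/(2\sigma^2)$ as $x\to0$. So when $t/n\to0$, both radii are asymptotic to $\{6\sigma^2t/(n\eta'(s^*)^2)\}^{1/3}$, and both asymmetries are bounded.

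Fix $\epsilon$ and $\delta$. For large $n$, Theorem~\ref{thm:upper} applies with $t=\ell$. On its event, every accepted policy is monotone in the direction of $a^*$. The CFS policy is the pointwise median of the baseline, the minimum of the accepted policies, and their maximum. It is therefore also monotone in that direction, and its split lies within $(1+\epsilon+o(1))h_1^+(\ell)$ of $s^*$. Its risk tends to zero, so the dominance is strict. Since $\epsilon$ and $\delta$ are arbitrary, this proves the upper bound in \eqref{eq:headline}.

With probability tending to one, the baseline is wrong on an interval of fixed length adjacent to $s^*$. Apply Theorem~\ref{thm:lower}(i) on both sides, with $t=(1-\epsilon)\log(1/\alpha_n)$. With probability tending to one, any $\alpha_n$-safe rule has risk at least $\min\{h_1^-(t),h_1^+(t)\}$. This also applies to CFS, whose risk is $|\hat s-s^*|$. Letting $\epsilon\to0$ finishes the proof.
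\end{proof}

\noindent{\bf Proof for Theorem~\ref{thm:unknown}}
\begin{proof}
\textbf{(i)} Fix a small $\xi>0$. We have $\sqrt{n\kappa}=o(n)$ and $\eta(X)\neq c$ almost surely. By the law of large numbers, the intervals $[0,\xi]$, $[1-\xi,1]$, $[s_j-\xi,s_j)$ and $(s_j,s_j+\xi]$ are all visible with probability tending to one.

Let $K\in\{K_0,K_0+1\}$. By Theorem~\ref{thm:safe}, $a^*$ is accepted with probability tending to one, and CFS then dominates the baseline. On both events, Lemma~\ref{lem:count} shows that every accepted policy equals $a^*$ outside the listed intervals. So $R(\hat a)\le(2K_0+2)\xi$, and $\xi$ is arbitrary. Dominance is strict whenever the baseline has larger risk.

On the same events, $\hat K\le K_0$ because $a^*$ passes the scan test, and $\hat K\ge K_0$ by Lemma~\ref{lem:count}(a) and (b). So CFS with $\hat K$ coincides with CFS with $K_0$.

\textbf{(ii)} On the event used to prove Theorem~\ref{thm:upper}, $a^*$ passes the scan test and the anchors are visible. The same argument gives $\hat K=K_0$.

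\textbf{(iii)} Fix $x\in(0,1)\setminus\{s_1,\dots,s_{K_0}\}$, and let $E_x$ be the event that $\tilde a$ corrects the baseline at $x$. Change $\eta$ on an interval of small length $\xi$ around $x$, so as to reverse the ideal decision there. This adds two switches, so Assumption~\ref{ass:K} still holds. Hence $E_x$ has probability at most $\alpha$ under the new law. The two laws of the sample differ by at most $n\xi$ in total variation. Letting $\xi\to0$ gives $\pr(E_x)\le\alpha$. Finally,
\[
\ep[R(\hat a_0)-R(\tilde a)]\le\int_0^1\pr(E_x)\,dx\le\alpha.\qedhere
\]
\end{proof}

\noindent{\bf Mathematical details for the toy example}

We use MDFS with sample shares, as in \eqref{eq:score}. Splits are placed midway between neighboring observations, and ties are broken uniformly at random. Let $S(x)=\sum_i(Y_i-1/2)\one\{X_i\le x\}$. The MDFS criterion is proportional to
\[
|S(x)|+|S(1)-S(x)|=\max\{|S(1)|,|S(1)-2S(x)|\}.
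\]
Uniformly in $x$, $S(x)/n\to x^2/4-x/5$. Hence the MDFS split converges to $0.4$. With probability tending to one, it is a minimizer of $S$ on $[0,0.8]$, and the right node is targeted.

On $[0,0.8]$ we have $\eta(0.8-x)=1-\eta(x)$. So the map $(x,y)\mapsto(0.8-x,1-y)$ preserves the law of the observations there, and it reflects the minimizing split about $0.4$. The split equals $0.4$ with probability zero. It therefore falls below $0.4$ with probability tending to $1/2$.

The impurity decrease of CART converges uniformly to $x(1-x)/16$. Its split thus converges to $1/2$, with node means tending to $0.425$ and $0.675$. So, with probability tending to one, CART targets nobody below $0.4$.

\end{document}
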